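# Asymptotic normality of a rank test for equal marginals with almost as many components as observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Schick test the equality of the marginal distributions of a bivariate random vector with a studentized quadratic form in $r_n$ cosine scores of the pooled ranks. They justify the chi-square critical value when $r_n\to\infty$ and $r_n^4=o(n)$. We show that $r_n\to\infty$ and $r_n=o(n)$ suffice if the symmetrized copula density is bounded and bounded away from zero. Exchangeability is not required. The same holds for the Stuart–Maxwell test with equally filled pooled quantile cells. For exchangeable pairs, $r_n=o(n)$ is necessary for the normal approximation of the cosine statistic. For such pairs $r_n\log r_n=o(n)$ is sufficient under the nondegeneracy condition of Peng and Schick, with no assumption on densities. The main proof treats the pooled ranks as a random matching and reveals it one pair at a time.

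**Key words:** Testing for equal marginals; pooled ranks; Stuart–Maxwell test; random matching; martingale central limit theorem.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ whose coordinates have the same continuous distribution function $H$. Let $\mathbb H$ be the empirical distribution function of the $2n$ pooled observations, and let $r=r_n$ be positive integers tending to infinity. Put $\psi=(\psi_1,\dots,\psi_r)^\top$ with $\psi_l(x)=\sqrt2\cos(\pi lx)$, and $\hat w_j=\psi(\mathbb H(X_j))-\psi(\mathbb H(Y_j))$. Peng and Schick (2018, Section 6) test for equal marginals with the statistic

$$S_n=\Big(\sum_{j=1}^n\hat w_j\Big)^\top\Big(\sum_{j=1}^n\hat w_j\hat w_j^\top\Big)^{+}\Big(\sum_{j=1}^n\hat w_j\Big),\tag{1.1}$$

where $+$ denotes the Moore–Penrose inverse. Chi-square critical values with $r$ degrees of freedom give the correct asymptotic size at all levels exactly when

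$$\frac{S_n-r}{\sqrt{2r}}\implies N(0,1).\tag{1.2}$$

They prove (1.2) for $r^4=o(n)$ under the condition

$$\inf\Big\{E[(a(X)-a(Y))^2]:\int a\,dH=0,\ \int a^2\,dH=1\Big\}>0.\tag{G}$$

In Section 2 of the same paper, Pearson's test of a specified distribution is shown to tolerate any $o(n)$ number of cells. We ask whether the test for equal marginals can match this, although it has to estimate both $H$ and an $r\times r$ dispersion matrix.

Their method replaces $\mathbb H$ by $H$ and the sample dispersion matrix by its population version. It is not suited to this question. The error $\mathbb H-H$ is of order $n^{-1/2}$, which exceeds the period of $\psi_l$ once $l$ is much larger than $\sqrt n$. The answer is nevertheless yes, provided $(H(X),H(Y))$ has a density $c$ such that, for some constant $\kappa\ge2$,

$$1/\kappa\le\bar c(x,y)=\frac{c(x,y)+c(y,x)}2\le\kappa,\qquad 0\le x,y\le1.\tag{D}$$

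We prove this for general scores. Under (D) there are almost surely no ties. Let $(i_j,k_j)$ be the pooled ranks of $(X_j,Y_j)$, let $\mathbf e_1,\dots,\mathbf e_{2n}$ be the standard basis of $\mathbb R^{2n}$, and set

$$d_j=\mathbf e_{i_j}-\mathbf e_{k_j},\qquad z_s=\sum_{j\le s}d_j,\qquad L_s=\sum_{j\le s}d_jd_j^\top .$$

Let $\mathscr V$ be a nonrandom $r$-dimensional subspace of $\mathbb R^{2n}$ orthogonal to the constant vectors, and let $K$ be the orthogonal projection onto it. The statistic with score space $\mathscr V$ is

$$S_n=z_n^\top(KL_nK)^+z_n.\tag{1.3}$$

It is the squared length of the projection of $(1,\dots,1)^\top\in\mathbb R^n$ onto $\{(d_1^\top f,\dots,d_n^\top f)^\top:f\in\mathscr V\}$. Thus (1.1) is a special case.

We write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Put $\rho=r/(2n)$. Our first condition on the scores says that all ranks have nearly the same leverage,

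$$\max_vK_{vv}=O(\rho),\qquad\sum_{v=1}^{2n}(K_{vv}-\rho)^2=O(\rho).\tag{S1}$$

The second says that the scores are nearly constant on long blocks. We require integers $b_n\to\infty$ and nonrandom partitions of $\{1,\dots,2n\}$ into blocks of sizes between $b_n$ and $2b_n$ such that the projection $\Pi$ onto the blockwise constant vectors satisfies

$$\|K-\Pi K\|\to0.\tag{S2}$$

**Theorem 1.** *Suppose (D), (S1) and (S2) hold, $r\to\infty$ and $r=o(n)$. Then the statistic (1.3) satisfies (1.2).*

The next theorem shows that the rate cannot be improved. It also covers exchangeable pairs that violate (D).

**Theorem 2.** *Suppose $(X,Y)$ and $(Y,X)$ have the same distribution and $r\to\infty$. Let $S_n$ be the statistic (1.1).*

*(a) If (G) holds and $r\log r=o(n)$, then (1.2) holds.*

*(b) If (1.2) holds, then $r=o(n)$.*

Section 2 verifies (S1) and (S2) for two tests, and Section 3 relates the results to earlier work. Section 4 contains three lemmas. The theorems are proved in Sections 5 and 6.

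## 2. Two examples

**Corollary 1.** *Suppose (D) holds, $r\to\infty$ and $r=o(n)$. Then the cosine statistic (1.1) satisfies (1.2).*

*Proof.* Put $\psi_0=1$, and let $\Psi$ be the matrix with entries $\psi_l(v/2n)/\sqrt{2n}$, $1\le v\le2n$, $0\le l\le r$. The score space consists of the centered vectors in the column space of $\Psi$.

The trapezoidal rule with step $1/(2n)$ integrates $\cos(\pi lx)$ exactly over $[0,1]$ for $0\le l<4n$. Hence $\Psi^\top\Psi-I$ consists of the two endpoint corrections, and so has rank at most two and norm $O(\rho)$. The projection $\Psi(\Psi^\top\Psi)^{-1}\Psi^\top$ therefore differs from $\Psi\Psi^\top$ by $O(\rho)$ in Hilbert–Schmidt norm. This gives

$$K_{vv}=\rho+\frac1{2n}\sum_{l=1}^r\cos(\pi lv/n)+\epsilon_v,\qquad\sum_v\epsilon_v^2=O(\rho^2).$$

For $r<n$, the squares of the middle terms add up to $\rho/2$. This proves (S1).

If $f=\Psi a$, bounding differences by integrals of the derivative gives $\sum_v(f_{v+1}-f_v)^2\le\pi^2\rho^2|a|^2$. Take blocks of consecutive ranks with $b_n=\lceil\rho^{-1/2}\rceil$. Then $|f-\Pi f|=O(b_n\rho)|f|$, which proves (S2). □

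By Corollary 1 and Theorem 2(b), the condition $r=o(n)$ is necessary and sufficient for (1.2) when $X$ and $Y$ are independent, and more generally for every exchangeable pair satisfying (D).

For the second example, suppose $r+1$ divides $2n$. Split the ordered pooled sample into $r+1$ cells of equal size, and cross-classify the pairs in a square table $(n_{ab})$. The statistic of Stuart (1955) and Maxwell (1970) is $\Delta^\top V^+\Delta$, where, for $a,b\le r$ and $a\ne b$,

$$\Delta_a=n_{a+}-n_{+a},\qquad V_{aa}=n_{a+}+n_{+a}-2n_{aa},\qquad V_{ab}=-n_{ab}-n_{ba}.$$

This is (1.3) with $\mathscr V$ the centered vectors that are constant on cells. Here $K_{vv}=\rho$, and $\Pi K=K$ if the cells serve as blocks. Thus we obtain the following result.

**Corollary 2.** *Suppose (D) holds, $r\to\infty$ and $r=o(n)$. Then the Stuart–Maxwell statistic with $r+1$ equally filled pooled quantile cells satisfies (1.2).*

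The row and column totals of this table may grow arbitrarily slowly, so almost all of its entries may be zero.

## 3. Discussion of the results

**Remark 1.** Peng and Schick simulate from two models. The Farlie–Gumbel–Morgenstern copulas with parameter in $(-1,1)$ satisfy (D). A nondegenerate bivariate normal distribution with equal marginals satisfies the assumptions of Theorem 2(a). The admissible growth thus improves from $r^4=o(n)$ to $r=o(n)$ in the first model and to $r\log r=o(n)$ in the second.

Condition (D) allows strong asymmetry. For example, it holds if $c(x,y)$ is $2$ when the fractional part of $y-x$ is below $1/2$, and $0$ otherwise. It is stronger than (G), however. For pairs that are neither exchangeable nor satisfy (D), we do not improve on their result.

**Remark 2.** Another smooth test for paired samples is given by Ghattas, Pommeret, Reboul and Yao (2011). The closest results in high dimensions known to us concern studentized forms of *independent* vectors. Pan and Zhou (2011) and Li, Pan and Zhou (2026) allow a dimension proportional to $n$ when the coordinates are independent and identically distributed. Shen and Xu (2026, Lemma 3) allow dependent coordinates if the vectors are uniformly sub-Gaussian and $r^3\log^2n=o(n^2)$.

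These results do not apply here, because the vectors $\hat w_j$ are dependent through the ranks. Even with $H$ in place of $\mathbb H$, their coordinates are dependent and they are not uniformly sub-Gaussian.

**Remark 3.** Theorem 2 rests on random sign changes, as in Eaton and Efron (1970). These are not available for Theorem 1. There we reveal the pairs one at a time and give each rank that is still unmatched a weight $\omega$. The weight is chosen so that the diagonal of the inverse matrix is almost unaffected when two ranks are joined.

This weight is an analogue of the boundary weights that Bauerschmidt, Huang and Yau (2019) use for random regular graphs. The orthogonal expansion in Lemma 1 follows ideas used for broken samples and permutation mixtures by Bai and Hsing (2005), Harchaoui, Liu and Pal (2024), and Han and Niles-Weed (2024). The union bound in Lemma 2 is of the kind used by Bollobás (1988).

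## 4. Auxiliary lemmas

In this section and the next, the assumptions of Theorem 1 hold, $n$ is large, and $C$ denotes constants that do not depend on $n$ or $s$.

Let $t_1<\dots<t_{2n}$ be the ordered values of the $H(X_j)$ and $H(Y_j)$. Let $\mathscr F_s$ be generated by these values and by $(i_j,k_j)$, $j\le s$, and let $E_s$ denote conditional expectation given $\mathscr F_s$. Let $O_s$ be the set of ranks of the last $n-s$ pairs, and $D_s$ the diagonal matrix of its indicator. Put $N_s=2(n-s)$ and $p_s=N_s/(2n)$.

We usually drop the index $s$, and a prime then indicates the value at time $s+1$. We write $(i,k)=(i_{s+1},k_{s+1})$ and $d=d_{s+1}$, and define

$$\pi_{vw}=P((i,k)=(v,w)\mid\mathscr F_s),\qquad\mu=NE_sd,\qquad Q=N(\pi+\pi^\top).$$

For a function $a$ on the unit square, $[a]$ is the matrix with entries $a(t_v,t_w)$, and $\|a\|_2$ is the $L_2$ norm.

Divide $[0,1]$ into $m=\lceil r^{1/8}\rceil$ equal intervals. Let $c_m$ and $\bar c_m$ be obtained from $c$ and $\bar c$ by averaging over products of these intervals. Then $\|c-c_m\|_2\to0$. Let $\mathscr W$ be the space of vectors supported by $O$ whose $v$-th coordinate, for $v\in O$, depends only on the interval containing $t_v$.

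**Lemma 1.** *The following hold for all $s<n$.*

*(a) The rows of $Q$ indexed by $O$ sum to $2$, and $Q_{vw}\le C/N$.*

*(b) $Q=\tau D[\bar c]D/N+Q^*$, where $\tau$ is $\mathscr F_s$-measurable, $0\le\tau\le C$ and $E\|Q^*\|_2\le CN^{-1/2}$.*

*(c) $E|\mu|\le C$ and $E\operatorname{dist}(\mu,\mathscr W)\le C(\|c-c_m\|_2+N^{-1/4})$.*

*Proof.* Let $\Lambda(x_1,\dots,x_N)$ be the average, over the perfect matchings of $\{1,\dots,N\}$, of the product of $\bar c(x_v,x_w)$ over the edges. Let $\Lambda_{vw}$ be the same average with $x_v$ and $x_w$ removed.

The values $t_v$, $v\in O$, listed in random order, have density $\Lambda$. A symmetric function $\Phi$ of them therefore has expectation $E^\circ[\Lambda\Phi]$, where $E^\circ$ refers to independent uniform variables. Evaluating $\Lambda$ at these values, Bayes' formula gives

$$\pi_{vw}=\frac{c(t_v,t_w)}{N(N-1)}\frac{\Lambda_{vw}}\Lambda,\qquad v\ne w\text{ in }O.$$

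Delete $v$ and $w$ from a matching, and join their partners if they were not matched to each other. This map is $(N-1)$-to-one and changes at most three factors of the product. Hence

$$\kappa^{-3}\le\Lambda_{vw}/\Lambda\le\kappa^3.\tag{4.1}$$

This gives the bound in (a). The row sums follow from the exchangeability of the last $n-s$ pairs.

Put $a=\bar c-1$. This kernel has zero marginals and $\|a\|_2\le\kappa$. Since $\bar c\ge1/\kappa$, its integral operator $\mathbf a$ has norm at most $\lambda=1-1/\kappa$. For a set $T$ of size $2l$, let $a_T$ be the average over the matchings of $T$ of the product of $a$ over the edges. The functions $a_T$ are orthogonal under $E^\circ$.

The union of two matchings of $T$ consists of cycles. A cycle of length $2j$ integrates to $\operatorname{trace}(\mathbf a^{2j})\le\lambda^{2j}\chi$, where $\chi=\kappa^2/\lambda^2$. For two independent uniform matchings, the number of cycles has generating function $\prod_{j\le l}(2j-2+\chi)/(2j-1)$, which grows polynomially in $l$. Thus $E^\circ a_T^2\le C\lambda^l$.

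Expanding the products of $1+a$ gives

$$\Lambda_{vw}=\sum_{T\cap\{v,w\}=\emptyset}h_T,\qquad h_T=\binom{N/2-1}l\binom{N-2}{2l}^{-1}a_T,\quad\#T=2l\le N-2 .$$

For a set $I$ of at most two indices, let $F_I=\sum_{T\supset I}h_T$. We use the inequalities

$$\binom{N/2-1}l^2\le\binom{N-2}{2l},\qquad\binom N{2l}\le(2l+1)^2\binom{N-2}{2l},$$

and the fact that at most a fraction $(2l/N)^{\#I}$ of the sets of size $2l$ contain $I$. Inclusion–exclusion and orthogonality now yield

$$\Lambda_{vw}=F_\emptyset-F_v-F_w+F_{vw},\qquad E^\circ F_I^2\le CN^{-\#I}.\tag{4.2}$$

For (b), truncate $F_\emptyset/\Lambda$ to $[0,\kappa^3]$ and multiply by $2N/(N-1)$ to obtain $\tau$. Then $|Q^*_{vv}|\le C/N$. By (4.1), $|Q^*_{vw}|\le C|F_v+F_w-F_{vw}|/(N\Lambda)$ for $v\ne w$. Now apply (4.2).

For (c), put $q_{vw}=c(x_v,x_w)-c(x_w,x_v)$. Then

$$(N-1)\Lambda\mu_v=F_\emptyset\sum_wq_{vw}-\sum_wq_{vw}F_w-F_v\sum_wq_{vw}+\sum_{w\ne v}q_{vw}F_{vw}.$$

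The kernel $q$ is bounded and has zero marginals. Hence $\sum_wq_{vw}$ has second moment at most $N\|q\|_2^2$ and fourth moment at most $CN^2$ under $E^\circ$. By (4.2) and the Cauchy–Schwarz inequality, the $E^\circ$-expected norms of the four vectors on the right are at most $CN\|q\|_2$, $CN\|q\|_2$, $CN^{3/4}$ and $CN^{1/2}$. This bounds $E|\mu|$.

The first two vectors are linear in $q$, and they lie in $\mathscr W$ when $c$ is replaced by $c_m$. The same bounds for the kernel formed from $c-c_m$ complete the proof. □

Define $\xi_s=N^{-1/2}\max\{|Ka|:a=Da,\ \max_v|a_v|\le1\}$.

**Lemma 2.** *(a) There is a constant $\gamma_0>0$ such that, with probability tending to one, $f^\top L_nf\ge\gamma_0|f|^2$ for all $f\in\mathscr V$.*

*(b) Uniformly in $s<n$, one has $\xi_s\le o(1)+O_p(1)\sqrt{p_s}$.*

*Proof.* (a) Given $\mathscr F_0$, the unoriented matching of the ranks has probability proportional to the product of $\bar c$ over its edges. The same is true of the rest of the matching after some edges have been exposed. By (4.1), when $N$ ranks remain, a given one is matched to any other with probability between $\kappa^{-4}/(N-1)$ and $\kappa^4/(N-1)$.

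Let $T$ be a union of blocks with $l\le n$ elements. Put $x=l/(2n)$ and $h=\lceil l/4\rceil$. Expose, $h$ times in succession, the partner of a still unmatched rank in $T$. At least $3n/4$ ranks outside $T$ remain throughout. Each partner therefore lies in $T$ with conditional probability at most $\min(Cx,1-1/C)$. As $x\le1/2$, this is at most $x^{\gamma_1}$ for some constant $\gamma_1>0$.

For a small enough constant $\epsilon>0$, the probability that fewer than $\epsilon h$ of these partners lie outside $T$ is at most

$$(e/\epsilon)^{\epsilon h}x^{\gamma_1(1-\epsilon)h}\le x^{\gamma_1l/8}.$$

There are at most $(e/x)^{l/b_n}\le x^{-3l/b_n}$ such sets $T$. A union bound leaves a failure probability of at most $\sum_{l\ge b_n}2^{-\gamma_1l/16}\to0$.

Consider the reversible chain on blocks that picks a uniform rank in the current block and moves to the block of its partner. With probability tending to one, it has conductance at least $\epsilon/4$. Cheeger's inequality (Sinclair and Jerrum, 1989) states that the spectral gap is at least half the squared conductance. Hence $f^\top L_nf\ge\epsilon^2|f|^2/32$ for all centered blockwise constant $f$. Now (a) follows from (S2) and $\|L_n\|\le2$.

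(b) Let $A_s$ count the ordered couples of ranks in $O_s$ that lie in the same block and come from different pairs. Given the unordered collection of pairs, their order is uniform. Thus $A_s/(N_s(N_s-2))$, $s\le n-2$, is a nonnegative martingale starting below $b_n/(n-1)$. Also $A_{n-1}=0$. The maximal inequality gives $A_s\le O_p(1)b_nNp$, uniformly in $s$.

For $a$ as in the definition of $\xi_s$, we have $|\Pi a|^2\le(2N+A_s)/b_n$ and $|Ka|\le|\Pi a|+\|K-\Pi K\|\sqrt N$. This proves (b). □

Write $Z\prec a_n$ if $\max_{s<n}p_s^\gamma|Z_s|=O_p(a_n)$ for every $\gamma>0$. Call a nonnegative adapted array $\beta_s$ *tame* if

$$\sum_{s<n}p_s^\gamma\beta_s/N_s=O_p(1)\quad\text{for every }\gamma>0.\tag{4.3}$$

Arrays with bounded expectations are tame. Tameness is preserved under sums, and under multiplication by a nonnegative adapted array $Z\prec1$.

**Lemma 3.** *Let $Z_s$ and $\alpha_s$ be nonnegative and adapted, with $Z_0=O(1)$ and $\alpha_s\le o(1)+O_p(1)\sqrt{p_s}$ uniformly in $s$. Let $\beta_s$ be tame. Suppose that, with probability tending to one,*

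$$E_sZ_{s+1}^2\le Z_s^2+N_s^{-1}\big[\alpha_sZ_s^2+\beta_s(Z_s+1)\big]\quad\text{for all }s\le n-2.$$

*Then $Z\prec1$. If $Z_0=0$ and the sums (4.3) are $o_p(1)$, then $\max_sp_s^\gamma Z_s=o_p(1)$ for every $\gamma>0$.*

*Proof.* Put $W_s=p_s^\gamma Z_s\prod_{j<s}(1+\alpha_j/N_j)^{-1/2}$. The assumed inequality gives

$$E_sW_{s+1}^2\le W_s^2+p_s^\gamma\beta_s(W_s+1)/N_s.$$

Stop at the first $s$ at which the assumed inequality fails, or $W_s>a$, or the partial sum in (4.3) up to and including $s$ exceeds $b$. The stopped process has second moment at most $C+b(a+1)$, and at most $b(a+1)$ if $Z_0=0$. Markov's inequality gives $\max_sW_s=O_p(1)$ in the first case and $\max_sW_s=o_p(1)$ in the second. Finally, $\sum_{j<s}\alpha_j/N_j\le o(1)\log(1/p_s)+O_p(1)$, and $\gamma$ is arbitrary. □

We also use a standard consequence of stopping and Doob's inequality. If the conditional second moments of adapted vectors sum to $O_p(a_n^2)$, then the partial sums of the conditionally centered vectors are uniformly $O_p(a_n)$. The same holds with $o_p$.

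## 5. Proof of Theorem 1

Define

$$\omega=\frac{1-2\rho}{1-\rho},\qquad\theta=\frac\omega{1-\rho},\qquad g=\frac\rho\omega,$$

$$B_s=L_s+\omega D_s,\qquad G_s=(KB_sK)^+,\qquad R_s=z_s^\top G_sz_s .$$

Then $G_0=K/\omega$, $R_0=0$ and $R_n=S_n$.

Since $(a_v-a_w)^2\le2a_v^2+2a_w^2$, we have $B_s\ge\omega L_n/2$. By Lemma 2(a), with probability tending to one, $B_s\ge\gamma_0/4$ as a quadratic form on $\mathscr V$ for all $s$. All inequalities at time $s$ below are asserted on the $\mathscr F_s$-measurable event that this bound holds at time $s$. On that event, (S1) gives

$$|Ga|\le C|Ka|\ \text{ for all }a,\qquad\sum_wG_{vw}^2\le C\rho,\qquad|G_{vw}|\le C\rho.\tag{5.1}$$

Let $\hat G=G-gI$, let $\eta$ be the vector of its diagonal entries, and let $\tilde G$ be $G$ with its diagonal removed. Put

$$f=Gz,\qquad y=Df,\qquad\ell^2=|y|^2/N,\qquad\sigma^2=\rho+|D\eta|^2,\qquad\delta=|\eta_i|+|\eta_k|+|G_{ik}|.$$

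Subscripts $v,w,i,k$ on vectors denote coordinates. Let $J=\{i,k\}$. Vectors and matrices indexed by $J$ are extended by zeros.

By Lemma 1(a), $\mathscr F_s$-measurable vectors $a$ and matrices $A$ satisfy

$$E_s(a_i^2+a_k^2)=2|Da|^2/N,\qquad E_sA_{ik}^2\le C\|DAD\|_2^2/N^2.\tag{5.2}$$

In particular, $E_s\delta^2\le C\sigma^2/N$. From (5.1) we also have $\delta\le C\rho$ and $\sigma^2\le CN\rho$.

**Step 1: revealing one pair.** The matrix $B'-B$ equals $dd^\top-\omega I$ on $J\times J$ and vanishes elsewhere. Its eigenvalues on $J$ are $-\omega$ and $2-\omega$. Our choice of constants gives

$$-\frac1\omega+g=-\frac1\theta,\qquad\frac1{2-\omega}+g=\frac1\theta,\qquad1-\theta g=\omega.$$

Woodbury's formula therefore yields

$$G'=G-G\Theta G,\qquad\Theta=\begin{pmatrix}\eta_i&G_{ik}-1/\theta\\G_{ik}-1/\theta&\eta_k\end{pmatrix}^{-1}.$$

Inverting the $2\times2$ matrix, we find

$$|\Theta_{ii}|\le C|\eta_k|,\qquad|\Theta_{kk}|\le C|\eta_i|,\qquad|\Theta_{ik}+\theta|\le C(|G_{ik}|+|\eta_i\eta_k|).\tag{5.3}$$

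It matters below that $\Theta_{ii}$ is controlled by $\eta_k$ and not by $\eta_i$.

For $v\in O'$ we obtain

$$\eta_v'-\eta_v=2\theta G_{vi}G_{vk}+O\big(\delta(G_{vi}^2+G_{vk}^2)\big).\tag{5.4}$$

Next, $f'=f+Gu$ with $u=d-\Theta(f_J+G_{JJ}d)$. By (5.3),

$$u_i=\omega+\theta f_k+O(\delta+|\eta_kf_i|+|\eta_if_k|+|G_{ik}f_k|).\tag{5.5}$$

The same formula holds for $u_k$, with $i$ and $k$ interchanged and $-\omega$ in place of $\omega$.

Sum the error in (5.5) over $k$ against $\pi_{ik}\le C/N^2$ and apply the Cauchy–Schwarz inequality. The contribution to the $v$-th coordinate of $NE_su$ is at most

$$C\big(|\eta_v|+\sigma N^{-1/2}\big)(1+\ell)+C|f_v|\sigma N^{-1/2},\qquad v\in O.$$

The error in $u_k$ is treated alike. Hence

$$|NE_su-\omega\mu-\theta Qy|\le C\sigma(1+\ell),\qquad|u-d|\le C(\rho+|f_J|).\tag{5.6}$$

Since $u$ is supported by $J$, we also have

$$y'=y-f_J+D\hat Gu-\hat G_{JJ}u.\tag{5.7}$$

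Finally,

$$R'-R=2d^\top f+d^\top Gd-(f_J+G_{JJ}d)^\top\Theta(f_J+G_{JJ}d).$$

Substituting (5.3) and using $2g(1-\theta g)=2\rho$ gives

$$R'-R=2\rho+2\omega d^\top f+2\theta f_if_k+(\eta_i+\eta_k-2G_{ik})+\epsilon_{s+1},\tag{5.8}$$

where

$$|\epsilon_{s+1}|\le C\big(\rho\delta+\delta|f_J|+\delta|f_if_k|+|\eta_k|f_i^2+|\eta_i|f_k^2\big).$$

By (5.2),

$$E_s|\epsilon_{s+1}|\le C\sigma N^{-1/2}(\rho+\ell+\ell^2).\tag{5.9}$$

**Step 2: $\sigma\prec\sqrt\rho$.** Let $h_w=\sum_{v\in O}|\eta_v|G_{vw}^2$. The matrix $(G_{vw}^2)$ is symmetric with row sums at most $C\rho$, so $|h|\le C\rho\sigma$. By (5.4),

$$\sigma'^2-\sigma^2\le4\theta\big(\tilde G\operatorname{diag}(D\eta)\tilde G\big)_{ik}+C\delta(h_i+h_k)+C\sum_{v\in O}G_{vi}^2G_{vk}^2+C\rho^3\delta^2.$$

The matrix in the first term has Hilbert–Schmidt norm at most $C\sqrt\rho\,\sigma$. By (5.1) and (5.2), the four conditional expectations are at most $C/N$ times $\sqrt\rho\,\sigma$, $\rho\sigma^2$, $\rho^2$ and $\rho^3\sigma^2$. Since $\sigma^2\ge\rho$,

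$$E_s\sigma'^2\le\sigma^2+CN^{-1}(\sqrt\rho\,\sigma+\rho\sigma^2).$$

By (S1), $\sigma_0^2=O(\rho)$. Lemma 3 applied to $\sigma/\sqrt\rho$ proves the claim.

**Step 3: $\ell\prec\sqrt\rho$.** Since $y'=D'(f+\hat Gu)$,

$$|y'|^2=|y|^2-|f_J|^2+2y^\top\hat Gu-2f_J^\top\hat G_{JJ}u+|D'Gu|^2.$$

The last two terms are $O(\rho(1+|f_J|^2))$.

By (5.1), $\|\hat GD\|\le C\min(1,\sqrt{N\rho})$. The columns of $Q$ are supported by $O$ and have entries at most $C/N$. Hence $\|KQ\|_2\le C\xi$ and $\|\hat GQ\|\le C(\xi+\rho)$. Together with (5.6) and $\sigma^2\le CN\rho$, these bounds give

$$|y^\top\hat GE_su|\le C\big[(\xi+\sqrt\rho)\ell^2+\sqrt\rho\,\ell(|\mu|+\sigma)\big].$$

As $E_s|f_J|^2=2\ell^2$, it follows that

$$E_s|y'|^2\le(N-2)\ell^2+C\big[(\xi+\sqrt\rho)\ell^2+\sqrt\rho\,\ell(|\mu|+\sigma)+\rho\big].$$

Divide by $(N-2)\rho$. By Lemmas 1(c) and 2(b) and Step 2, Lemma 3 applies to $\ell/\sqrt\rho$. This proves the claim.

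From now on, $\beta$ denotes a tame array that may change from line to line.

**Step 4: averages of $y$.** Let $A$ be an $\mathscr F_0$-measurable matrix whose entries are bounded by a constant, and put $x(A)=|DAy|/N$. We claim that

$$x(A)\prec1,\qquad\text{and}\qquad\max_sp_s^\gamma x_s(A)=o_p(1)\ \text{ for all }\gamma>0\ \text{ if }\|A\|_2=o_p(n).\tag{5.10}$$

Let $A_s=DAD/N$. Its columns have norm at most $CN^{-1/2}$. As in Step 3, the quantity $\zeta=\|A_s\hat G\|_2$ satisfies

$$\zeta\le C\min(1,\ \xi+\rho,\ \|A\|_2/N).$$

By (5.7), $x'(A)\le|A_sy+Z|$, where

$$Z=\frac N{N-2}A_s\big(E_sf_J-f_J+D\hat Gu-\hat G_{JJ}u\big).$$

Lemma 1(b) gives $|Qy|\le Cx([\bar c])+\sqrt N\|Q^*\|_2\,\ell$, and the last term is tame. Hence (5.6) yields

$$N|E_su|+|Qy|\le Cx([\bar c])+\beta.\tag{5.11}$$

Moreover,

$$|A_sE_s\hat G_{JJ}u|\le CN^{-1/2}E_s[\delta(1+|f_J|)]\le C\sigma(1+\ell)/N.$$

Therefore $N|E_sZ|\le C\zeta x([\bar c])+(\zeta+\sqrt\rho)\beta$.

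By (5.5), $u_i^2\le C(1+f_k^2+\eta_k^2f_i^2)$, and symmetrically for $u_k$. Thus (5.2) gives

$$E_s|A_s\hat Gu|^2\le C\zeta^2(1+\ell^2+\sigma^2\ell^2)/N.$$

The other terms of $Z$ contribute at most $C(\ell^2+\rho^2)/N$ to $E_s|Z|^2$. Altogether,

$$E_sx'(A)^2\le x(A)^2+N^{-1}\big[C\zeta\,x(A)\,x([\bar c])+(\zeta+\sqrt\rho)\beta\,(x(A)+1)\big].$$

For $A=[\bar c]$, Lemma 3 with $\alpha=C\zeta$ gives $x([\bar c])\prec1$. For any other $A$, we can then absorb $x([\bar c])$ into $\beta$ and apply Lemma 3 with $\alpha=0$. This proves the first part of (5.10). The second part follows in the same way, since $x_0(A)=0$ and $\zeta\le C(\|A\|_2/n)^\gamma p^{-\gamma}$ for $0<\gamma\le1$.

In particular, $|Qy|$ and $N|E_su|$ are tame by (5.11).

**Step 5: reduction to a martingale.** The sum $\sum_{v\in O}\eta_v$ vanishes at $s=0$ and at $s=n$. By (5.4), its increments are

$$-(\eta_i+\eta_k)+2\theta(\tilde GD\tilde G)_{ik}+O(\rho\delta).$$

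We use this to eliminate $\eta_i+\eta_k$ from the sum of (5.8) over $s$. By (5.9) and Steps 2 and 3, the errors add up to $O_p(\rho\sqrt n)=o_p(\sqrt r)$. Since $2n\rho=r$,

$$S_n-r=\sum_{s<n}\big(2\omega d^\top f+2\theta f_if_k+\Gamma_{ik}\big)+o_p(\sqrt r),\qquad\Gamma=2\theta\tilde GD\tilde G-2G.$$

The symmetric matrix $\Gamma$ has bounded operator norm, entries $O(\rho)$, and rows of squared norm $O(\rho)$. The conditional second moments of $f_if_k$ and $\Gamma_{ik}$ sum to at most

$$C\sum_s(\ell^4+\rho^2)=O_p(n\rho^2)=o_p(r).$$

The conditional means of $d^\top f$, $f_if_k$ and $\Gamma_{ik}$ are $\mu^\top y/N$, $y^\top Qy/(2N)$ and $\operatorname{trace}(Q\Gamma)/(2N)$. We show that

$$\sum_{s<n}N^{-1}\big(|\mu^\top y|+|y^\top Qy|+|\operatorname{trace}(Q\Gamma)|\big)=o_p(\sqrt r).\tag{5.12}$$

We have $|y|=\sqrt{rp}\,\ell/\sqrt\rho$, $\|Q\|_2\le C$ and $\|D\Gamma D\|_2\le C\sqrt{rp}$. Each summand in (5.12) is therefore at most $\sqrt{rp}\,\beta/N$. The terms with $p<p_*$ contribute at most $p_*^{1/4}O_p(\sqrt r)$, where the $O_p$ term does not depend on $p_*$. It suffices to treat the range $p\ge p_*$ for a fixed $p_*\in(0,1)$, which we call the bulk.

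Let $y_{\mathscr W}$ be the projection of $y$ onto $\mathscr W$. By Chebyshev's inequality and $m^2=o(n)$, with probability tending to one each of the $m$ intervals contains at least $p_*n/(2m)$ of the $t_v$, $v\in O$, throughout the bulk. Let $A^\circ_{vw}$ indicate that $t_v$ and $t_w$ lie in the same interval. Then (5.10) gives, uniformly in the bulk,

$$|y_{\mathscr W}|\le(4m/p_*)\,x(A^\circ)=O_p(m).$$

Put $A=[\bar c-\bar c_m]$. Observations from different pairs are independent, so $E\|A\|_2^2\le4n^2\|\bar c-\bar c_m\|_2^2+Cn=o(n^2)$. By Lemma 1(b),

$$Q=\tau D[\bar c_m]D/N+\tau DAD/N+Q^*.$$

The first matrix is symmetric, has bounded norm, and has range in $\mathscr W$. Consequently,

$$\begin{aligned}
|\mu^\top y|&\le|\mu|\,|y_{\mathscr W}|+\operatorname{dist}(\mu,\mathscr W)\,|y|,\\
|y^\top Qy|&\le C|y_{\mathscr W}|^2+C|y|\,x(A)+\|Q^*\|_2|y|^2,\\
|\operatorname{trace}(Q\Gamma)|&\le Cm+C\sqrt r\,\big(\|A\|_2/N+\|Q^*\|_2\big).
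\end{aligned}$$

In the bulk, $|y|=O_p(\sqrt r)$ and $x(A)=o_p(1)$ uniformly, and $\sum1/N=O(1)$. Also $m^2=o(\sqrt r)$ and $r/\sqrt n=o(\sqrt r)$. Lemma 1(b) and (c) now give (5.12). We have proved

$$S_n-r=2\omega\sum_{s<n}f^\top(d-E_sd)+o_p(\sqrt r).\tag{5.13}$$

**Step 6: the size of $y$ in the bulk.** All bounds in this step are uniform in the bulk. We show that

$$\ell^2=\rho(1-p)+o_p(\rho)\qquad\text{and}\qquad|f|=O_p(\sqrt r).\tag{5.14}$$

We have $I-B=M+(1-\omega)D$, where $M$ is the adjacency matrix of the revealed pairs. The increments of $KMK$ have Hilbert–Schmidt norm $O(\rho)$. Their conditional means are $KQK/N$, of Hilbert–Schmidt norm $O(1/N)$. Hence $\|KMK\|_2=O_p(1+\rho\sqrt n)$. The identity $G-K=GK(I-B)K$ now gives $\|G-K\|_2=o_p(\sqrt r)$.

Let $\phi=Kz$. Its increments $Kd$ have squared norm $O(\rho)$ and conditional means $K\mu/N$. Thus $|\phi|=O_p(\sqrt r)$.

The increments of $f-\phi$ are $Gu-Kd$. The norms of their conditional means sum to $O_p(1)$ by Step 4. By (5.2) and (5.6), their conditional second moments are at most

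$$C\|G-K\|_2^2/N+C\rho(\rho^2+\ell^2),$$

and these sum to $o_p(r)$. Thus $|f-\phi|=o_p(\sqrt r)$, and it remains to find the size of $q=|D\phi|^2$.

We have

$$q'-q=-|\phi_J|^2+2\phi^\top DKd+|DKd|^2+O(\rho|\phi_J|+\rho^2).$$

By (S1), $\max_v\phi_v^2\le C\rho|\phi|^2$. The conditional second moments of these increments therefore sum to $O_p(\rho r^2+r)=o_p(r^2)$. Since $E_s|(KDK)_{ik}|\le C\sqrt r/N$, their conditional means are

$$-\frac{2q}N+\frac2N\|DKD\|_2^2+O\Big(\frac{|\phi||\mu|+\sqrt r}N+\frac{\rho|\phi|}{\sqrt N}+\rho^2\Big).$$

The error terms here sum to $o_p(r)$.

Given the unordered collection of pairs, $O$ is formed from a simple random sample of them. The conditional mean of $\|DKD\|_2^2$ is $rp^2+O(n\rho^2+\rho)$. Exchanging one sampled pair changes this quantity by $O(\rho)$, so its conditional variance is $O(n\rho^2)$. Hence $E\big|\|DKD\|_2^2-rp^2\big|=o(r)$.

Now sum the increments of $q/N$. The term $-2q/N$ is cancelled by the change of the denominator, and we obtain

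$$\frac{q_s}{N_s}=\sum_{j<s}\frac{2rp_j^2}{N_j(N_j-2)}+o_p(\rho)=\frac{\rho s}n+o_p(\rho).$$

This proves (5.14).

**Step 7: conclusion.** The conditional variance of $f^\top d$ is

$$2\ell^2-y^\top Qy/N-(\mu^\top y/N)^2.$$

By (5.12), (5.14) and $\omega\to1$, the conditional variances of the bulk terms in (5.13) sum to $2r(1-p_*)^2+o_p(r)$. These terms are bounded by the predictable quantities $C\sqrt\rho\,|f|$, which are uniformly $o_p(\sqrt r)$. The conditional Lindeberg condition follows.

By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it), the bulk sum divided by $\sqrt{2r}$ converges in distribution to $N(0,(1-p_*)^2)$.

By Step 3, the conditional variances of the remaining terms sum to at most $p_*^{1/2}O_p(r)$, where the $O_p$ term does not depend on $p_*$. Letting $p_*\to0$ completes the proof. □

## 6. Proof of Theorem 2

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the matrix with rows $\hat w_j^\top$, and let $q\le r$ be its rank. Then $S_n$ is the sum of the entries of $P$.

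Interchanging $X_j$ and $Y_j$ leaves $\mathbb H$ unchanged and changes the sign of $\hat w_j$. Hence $S_n$ has the same distribution as $\varsigma^\top P\varsigma$, where $\varsigma$ is a vector of independent symmetric signs, independent of $P$. Given $P$, this form has mean $q$ and variance $2(q-\sum_jP_{jj}^2)$.

**Proof of (a).** We first bound the least eigenvalue of $\hat W=n^{-1}\sum_j\hat w_j\hat w_j^\top$ from below. Choose integers $m$ with $m/r\to\infty$ and $m\log m=o(n)$. Divide $[0,1]$ into $m$ equal intervals $I_l$, and let $\gamma$ be the infimum in (G).

We use the matrix Chernoff bound of Tropp (2012, Theorem 1.1). It concerns independent nonnegative definite matrices of order at most $m$ and norm at most $b$. If the mean of their sum has least eigenvalue $\lambda$, then the least eigenvalue of the sum is below $\lambda/2$ with probability at most $me^{-\lambda/(8b)}$.

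Apply this to the quadratic forms $(\varphi(H(X_j))-\varphi(H(Y_j)))^2$ on the space of centered step functions $\varphi$ on the $I_l$, with the $L_2$ norm. Here $b=2m$ and $\lambda\ge n\gamma$. With probability tending to one, all such step functions, centered or not, satisfy

$$\frac1n\sum_{j=1}^n\big(\varphi(H(X_j))-\varphi(H(Y_j))\big)^2\ge\frac\gamma2\operatorname{Var}(\varphi),\tag{6.1}$$

where the variance refers to the uniform distribution. By the binomial Chernoff bound, we may also assume that each $I_l$ contains at most a fraction $2/m$ of the values $H(X_j)$, $H(Y_j)$.

Let $\Delta_1,\dots,\Delta_m$ be consecutive closed intervals covering $[0,1]$ whose lengths $|\Delta_l|$ are these fractions. An observation with $H$-value in $I_l$ has its $\mathbb H$-value in $\Delta_l$. For a unit vector $a$, let $o_l$ be the oscillation of $a^\top\psi$ on $\Delta_l$. Bounding oscillations by the derivative gives

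$$\sum_l|\Delta_l|\,o_l^2\le4\pi^2r^2/m^2\to0.$$

Define $\varphi$ on $I_l$ as the value of $a^\top\psi$ at the right endpoint of $\Delta_l$. The last display shows that $\varphi\circ H$ and $a^\top\psi\circ\mathbb H$ differ by $o(1)$ in mean square over the pooled sample. Together with $|\Delta_l|\le2/m$, it also gives $\operatorname{Var}(\varphi)\ge1/2-o(1)$. Both estimates are uniform in $a$.

By (6.1), the least eigenvalue of $\hat W$ exceeds $\gamma/5$ with probability tending to one. On this event $q=r$. Since $|\hat w_j|^2\le8r$, we also have $\max_jP_{jj}=O(r/n)$. The conditional variance is therefore $2r(1-o(1))$, and the off-diagonal part of $P$ has norm at most one.

By de Jong (1987, Theorem 5.2), a quadratic form in independent symmetric signs with zero diagonal is asymptotically normal if the ratio of the operator norm of its matrix to its Hilbert–Schmidt norm tends to zero. Applying this conditionally on $P$ proves (1.2).

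**Proof of (b).** Write

$$\frac{\varsigma^\top P\varsigma-r}{\sqrt{2r}}=Z_n-\Delta_n,\qquad\Delta_n=\frac{r-q}{\sqrt{2r}}\ge0.$$

Then $EZ_n=0$. Since $\sum_jP_{jj}^2\ge q^2/n$, we have $EZ_n^2\le E[1-q/n]\le1$.

If (1.2) holds, then $(Z_n,\Delta_n)$ is tight. By uniform integrability, every subsequential limit $(Z,\Delta)$ has $EZ=0$. As $Z-\Delta$ is standard normal and $\Delta\ge0$, this forces $\Delta=0$. Thus $q/r\to1$ in probability and $Z_n\implies N(0,1)$.

Fatou's lemma gives $\liminf EZ_n^2\ge1$, so $Eq/n\to0$. Together with $q/r\to1$, this yields $r=o(n)$. □
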